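# Blind Deconvolution Beyond H¹ Regularization: NP-Hardness and Sharp Bounds for the Fixed Points of Alternating Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chan and Wong determined the limit of alternating minimization for periodic blind deconvolution with $H^1$ regularization, and left total variation regularization open. We study the same model with the penalty $\sum|\nabla\cdot|^p$ on both the image and the blur, on a periodic grid of $N$ pixels. For every fixed rational $p\ge1$ other than $2$, including total variation, global minimization is strongly NP-hard. At any fixed point of the algorithm, the penalty is at most $N^{|1-p/2|}$ times that of any pair with the same convolution, and this exponent is sharp for every $p\ge1$. For $1\le p<2$ the bound is attained, up to a constant, by strict local minimizers that attract the algorithm. Among convex nondecreasing functions of the gradient magnitude, only quadratics reduce the factor to one on all grids.

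## 1. Introduction and summary

In blind deconvolution one observes $z\approx u\star h$ and seeks both the image $u$ and the blur $h$. The joint minimization model of You and Kaveh [11] and Chan and Wong [4] is

$$\min_{u,h}f(u,h),\qquad f(u,h)=\|u\star h-z\|_2^2+J(u,h),\qquad J(u,h)=\alpha_1r(u)+\alpha_2r(h), \tag{1}$$

with $\alpha_1,\alpha_2>0$. We consider the regularizers

$$r(u)=\sum_x|\nabla u(x)|^p,\qquad 1\le p<\infty. \tag{2}$$

The choice $p=2$ is $H^1$ regularization, and $p=1$ is total variation (TV). Since $f$ is convex in each variable, it is usually treated by alternating minimization (AM).

For $p=2$ and periodic boundary conditions, Chan and Wong [5] computed the limit of AM from every initial guess. From the usual guess $u^0=z$, their limit is a global minimizer (see §2). Explicit minimizers are also known for other quadratic Sobolev penalties; see Burger and Scherzer [3] and Wolf et al. [10]. However, the $H^1$ iteration never corrects the Fourier phase of its initial guess. In the experiments of [5], TV does correct it, but no analysis is given. This raises the question of how much of the $H^1$ theory survives when $p\ne2$.

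Later work on sparse gradient penalties showed that the objective can prefer the no-blur solution to the true one (Levin et al. [8]), and explained how practical algorithms avoid that solution (Perrone and Favaro [9]). We are concerned with how well (1) can be minimized. The closest complexity results are those of Bausch and Cubitt [2] on writing a probability distribution as a nontrivial convolution, and of Abboud et al. [1] on recognizing sumsets. Both problems impose nonnegativity or discreteness, whereas (1) is unconstrained and has convex penalties. For the periodic model with $p\neq2$, we know of no earlier hardness result and no sharp bound on the quality of fixed points.

The discrete model is described in §2. In §3 we state that it is strongly NP-hard for each rational $p\ne2$; the proof occupies the appendix. We then extend the magnitude relation of [5] to all $p$, and deduce that the penalty at a fixed point of AM is within a factor $N^{|1-p/2|}$ of the best penalty with the same convolution. We also show that only quadratic gradient penalties always have factor one. The examples in §4 show that the exponent is sharp. For TV, they include an attracting local minimizer whose objective value is at least $\sqrt N/18$ times the minimum.

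## 2. The discrete model and its fixed points

The grid is $\mathbb Z_n$ for signals ($N=n$) or $\mathbb Z_n^2$ for images ($N=n^2$). Convolution is periodic, $\nabla$ is the periodic forward difference gradient, and $|\nabla u(x)|$ is the Euclidean length. For signals we write $D$ for $\nabla$. We put $\tilde u(x)=u(-x)$, write $\delta$ for the unit impulse, and denote the unnormalized discrete Fourier transform by a hat. Thus $\widehat{\nabla u}=d\,\hat u$ for a vector symbol $d(\xi)$.

The means of $u$ and $h$ enter (1) only through the separate term $(\hat u(0)\hat h(0)-\hat z(0))^2/N$, which can always be made zero. Except when discussing constraints, we therefore take $u$, $h$ and $z$ modulo constants, and measure the data term on mean-zero representatives.

Given $u^0$, the AM algorithm chooses

$$h^k\in\arg\min_hf(u^{k-1},h),\qquad u^k\in\arg\min_uf(u,h^k),\qquad k=1,2,\dots$$

A pair $(u,h)$ is a *fixed point* if each component minimizes $f$ when the other is held fixed. Every local minimizer is a fixed point.

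Call $\sigma$ a *dual field* of $u$ if $\sigma\cdot\nabla u=|\nabla u|^p$ and $|\sigma|\le|\nabla u|^{p-1}$ at each pixel, where $0^0=1$. With $\rho=z-u\star h$, the pair $(u,h)$ is a fixed point exactly when

$$2\,\tilde h\star\rho=p\alpha_1\nabla^*\sigma,\qquad 2\,\tilde u\star\rho=p\alpha_2\nabla^*\tau \tag{3}$$

for some dual fields $\sigma$ of $u$ and $\tau$ of $h$.

For $p=2$ the frequencies decouple. Minimizing at one frequency with the product $W=\hat u\hat h$ fixed leaves $|W-\hat z|^2+2\sqrt{\alpha_1\alpha_2}\,|d|^2|W|$, which is minimized by soft thresholding. The limit in [5, Theorem 3.1] attains this minimum when $u^0=z$.

## 3. Analysis of the model for $p\ne2$

This section has three objectives:

1. Show that the global problem is intractable for rational $p\ne2$.
2. Determine the guarantee that the fixed points of AM retain.
3. Identify the gradient penalties for which that guarantee is exact.

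**Theorem 3.1.** *Fix a rational $p\ge1$ with $p\ne2$. There is a constant $k$ such that computing $\min f$ to additive error $N^{-k}$ is NP-hard. This holds for signals and for square images, even when $\alpha_1=\alpha_2$ and all input numbers are rationals with $O(\log N)$ bits.*

*Proof.* See §5. □

On these inputs $\min f\le\|z\|_2^2$ is polynomially bounded. The theorem therefore also excludes a fully polynomial approximation scheme, unless P = NP. Two common modifications of the model do not remove the difficulty.

**Corollary 3.2.** *The hardness statement remains true in each of the following cases.*

1. **(Physical constraints)** *One requires $u\ge0$, $h\ge0$ and $\sum h=1$, and allows $\alpha_1\ne\alpha_2$.*
2. **(Smoothed TV)** *One takes $r(u)=\sum\varphi(|\nabla u|)$ for a fixed continuous $\varphi$ with $\sup_{t\ge0}|\varphi(t)-t|<\infty$, such as $\sqrt{t^2+\beta}$ or Huber's function with slope one.*

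*Proof.* In the instances of Theorem 3.1, take $z$ and a minimizer $(u,h)$ to have mean zero. Since $J(u,h)\le\|z\|_2^2$, their entries are polynomially bounded. Replacing the parameters $(\alpha,\alpha)$ by $(t^{-p}\alpha,t^p\alpha)$ and $z$ by $z+K$ leaves the minimum unchanged. It is now attained at $(tu+K,\ h/t+1/N)$, which satisfies the constraints for suitable polynomially large $t$ and $K$.

For the second part, start from a TV instance and use the data $K^2z$ and the parameter $K^3\alpha$. The new objective at $(Ku,Kh)$ is $K^4\big(f(u,h)+O(N\alpha/K)\big)$, uniformly in $u$ and $h$. Take $K$ polynomially large. □

Next we bound what AM can lose in dividing a given convolution between the image and the blur.

**Theorem 3.3.** *Let $1\le p<\infty$ and let $(u,h)$ be a fixed point. If $u'\star h'=u\star h$, then*

$$J(u,h)\le N^{|1-p/2|}\,J(u',h').$$

*Proof.* Take Fourier transforms in (3). Multiply the first equation by $\overline{\hat u}$ and the second by $\overline{\hat h}$. The left sides then agree, so

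$$M:=\alpha_1\overline{\hat u}\;d^*\hat\sigma=\alpha_2\overline{\hat h}\;d^*\hat\tau . \tag{4}$$

Write $\langle\cdot\rangle$ for the average over frequencies. Parseval's identity gives

$$\langle M\rangle=\alpha_1r(u)=\alpha_2r(h). \tag{5}$$

We may assume that this number is positive. By (4), $|M|^2\le\alpha_1\alpha_2|d|^2|\hat u\hat h|\,|\hat\sigma||\hat\tau|$. Using $\hat u\hat h=\hat u'\hat h'$ and the Cauchy–Schwarz inequality,

$$r(u)r(h)\le\big\langle|d|^2|\hat u'\hat h'|\big\rangle\big\langle|\hat\sigma||\hat\tau|\big\rangle\le\|\nabla u'\|_2\|\nabla h'\|_2\|\sigma\|_2\|\tau\|_2 .$$

Let $p'$ be the conjugate exponent. Since $2$ lies between $p$ and $p'$,

$$\|\nabla u'\|_2\|\sigma\|_2\le N^{|1/p-1/2|}\|\nabla u'\|_p\|\sigma\|_{p'}\le N^{|1/p-1/2|}\|\nabla u'\|_p\|\nabla u\|_p^{p-1}.$$

The same estimate holds for $h'$ and $\tau$. Cancelling and raising to the power $p/2$ gives

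$$\sqrt{r(u)r(h)}\le N^{|1-p/2|}\sqrt{r(u')r(h')}.$$

Finally, $J(u,h)=2\sqrt{\alpha_1\alpha_2r(u)r(h)}$ by (5), while $J(u',h')\ge2\sqrt{\alpha_1\alpha_2r(u')r(h')}$. □

For $p=2$, identity (4) reads $\alpha_1|\hat u|^2=\alpha_2|\hat h|^2$ at nonzero frequencies. This is the magnitude relation of [5], and the factor in Theorem 3.3 is then one. That property characterizes $H^1$ in a much larger class than (2).

**Theorem 3.4.** *Let $\varphi:[0,\infty)\to\mathbb R$ be convex and nondecreasing, with $\varphi(0)=0$. Take $r(u)=\sum\varphi(|Du|)$ and $\alpha_1=\alpha_2=1$. Suppose that for every signal $z$ of length $14$ or $26$, every fixed point minimizes $J$ among the pairs with the same convolution. Then $\varphi(t)=\varphi(1)t^2$.*

*Proof.* Let $q\in\{7,13\}$ and $t>0$, and let $g$ be a sequence on $\mathbb Z_q$ with entries in $\{0,\pm t\}$. The sequence $a(x)=(-1)^xg(x\bmod q)$ on $\mathbb Z_{2q}$ has zero sum. Hence there are $u,h$ with $Du=a$ and $Dh=\tilde a$, and they satisfy $|\hat u|=|\hat h|$ at nonzero frequencies.

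Choose $\beta$ with $\beta t\in\partial\varphi(t)$. Then $\beta D^*Du\in\partial r(u)$ and $\beta D^*Dh\in\partial r(h)$. Put $\hat\rho=\beta|d|^2\hat u/(2\overline{\hat h})$ where $\hat h\ne0$, and $\hat\rho=0$ elsewhere. We obtain $2\tilde h\star\rho=\beta D^*Du$ and $2\tilde u\star\rho=\beta D^*Dh$. Thus $(u,h)$ is a fixed point for $z=u\star h+\rho$.

The convolution $u\star h$ depends only on $g\star\tilde g$. By the hypothesis, so does $J(u,h)=4\sum\varphi(|g|)$. The classical circulant weighing sequences

$$(-1,1,1,0,1,0,0),\qquad(0,0,1,0,1,1,1,-1,-1,0,1,-1,1)$$

have autocorrelations $4\delta$ and $9\delta$. Comparing their multiples by $t$ with $2t\delta$ and $3t\delta$ gives $\varphi(2t)=4\varphi(t)$ and $\varphi(3t)=9\varphi(t)$. The continuous function $\varphi(t)/t^2$ on $(0,\infty)$ is therefore invariant under the dense multiplicative group generated by $2$ and $3$. Hence it is constant. □

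## 4. Examples attaining the bound

Throughout this section $\alpha_1=\alpha_2=\alpha$. We use the standard identity for the quadratic character $\chi$ of a finite field of odd order $Q$:

$$\chi\star\tilde\chi=Q\delta-1. \tag{6}$$

When $Q=q^2$ with $q$ prime, $\chi$ is an even function on the additive group $\mathbb Z_q^2$. For images, let $\gamma=r(\delta)=2+2^{p/2}$. Let $\sigma_\delta$ be the dual field of $\delta$ that vanishes wherever $\nabla\delta$ does, and put $s=\nabla^*\sigma_\delta$.

**Theorem 4.1.** *Let $1\le p<2$, let $q\ge5$ be prime, and let $n=9q$. For all sufficiently small $\alpha>0$ there are an $n\times n$ image $z$ and a strict local minimizer $(u,h)$ of $f$ with the following properties.*

1. *AM converges to $(u,h)$ from every $u^0$ in a neighborhood of $u$, however ties are resolved.*
2. *Some pair with $u'\star h'=u\star h$ satisfies*
$$J(u,h)\ge\tfrac1{18}N^{1-p/2}J(u',h'),\qquad f(u,h)\ge\tfrac1{18}N^{1-p/2}f(u',h').$$

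*Proof.* The pixels whose coordinates are both divisible by $3$ form a subgroup $\Lambda\cong\mathbb Z_3^2\times\mathbb Z_q^2$. We call the $\mathbb Z_3^2$ coordinate the *channel*, and fix a nonzero channel $e$. Define $w$ to be $\chi$ on channel $0$, $\delta$ on channel $e$, and zero at every other pixel. It has $Q=q^2$ nonzero entries, all equal to $\pm1$. Set

$$u=w,\qquad h=\tilde w,\qquad z=w\star\tilde w+\tfrac12p\alpha s .$$

Impulses at distinct points of $\Lambda$ have gradients with disjoint supports. Hence $w\star\sigma_\delta$ and $\tilde w\star\sigma_\delta$ are dual fields of $u$ and $h$, and (3) holds. For the same reason, $r(v)=\gamma\sum|v|^p$ whenever $v$ is supported in $\Lambda$.

*(a) The ratios.* We have $J(u,h)=2\alpha\gamma Q$. By (6), $c=w\star\tilde w$ has one entry $Q$ and $3(Q-1)$ entries $\pm1$, and is otherwise zero. For $(u',h')=(tc,\delta/t)$ with the best $t>0$,

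$$J(u',h')=2\alpha\gamma\sqrt{Q^p+3(Q-1)}<4\alpha\gamma Q^{p/2}.$$

The common data term is $O(\alpha^2)$. For small $\alpha$, both ratios are therefore at least $\frac12Q^{1-p/2}\ge\frac1{18}N^{1-p/2}$.

*(b) Rigidity.* For a perturbation $y=(v,v')$ of $(u,h)$, define

$$E_p(y)=\sum_{x:\nabla u(x)=0}|\nabla v(x)|^p+\sum_{x:\nabla h(x)=0}|\nabla v'(x)|^p .$$

We claim that if $E_2(y)=0$ and $v\star h+u\star v'=0$, then $y$ is a multiple of $(u,-h)$.

The gradient of $v$ vanishes on all rows and columns whose index is $1$ modulo $3$. So $v$ is constant on their union, and has the same value on the rows and columns of index $2$ modulo $3$. Subtract this constant, so that $v$ is supported in $\Lambda$. At a point of $\Lambda$ where $w=0$ we have $\nabla v=0$, and hence $v=0$.

Thus $v$ consists of some $v_0$ on channel $0$ and $\lambda\delta$ on channel $e$. Likewise, $v'$ consists of $v_0'$ on channel $0$ and $\lambda'\delta$ on channel $-e$. The array $v\star h+u\star v'$ is constant and supported in $\Lambda$, so it vanishes identically. Channels $e$ and $-e$ give $v_0'=-\lambda\chi$ and $v_0=-\lambda'\chi$. Channel $0$ then gives $(\lambda+\lambda')(\delta-\chi\star\chi)=0$. Hence $\lambda'=-\lambda$, which proves the claim.

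*(c) Local minimality.* The quadratic part of the data term at $(u,h)$ is

$$B(y)=\|v\star h+u\star v'\|_2^2-p\alpha\langle s,v\star v'\rangle .$$

We use an elementary fact twice: if a quadratic form $A_1$ is positive semidefinite and $A_2$ is positive definite on its kernel, then $A_1+tA_2$ is positive definite for small $t>0$.

At $y=(u,-h)$ we have $-\langle s,v\star v'\rangle=\langle s\star w,w\rangle=r(w)>0$. By (b), $B$ is therefore positive definite on $\ker E_2$ when $\alpha$ is small. Fix such an $\alpha$. Then $B+KE_2$ is positive definite on the whole space for some $K$.

Let $\psi(t)=f((u,h)+ty)$. Each penalty term at a pixel with nonzero gradient is convex in $t$, so its left derivative at $1$ is at least its derivative at $0$. By (3), these derivatives at $0$ cancel the linear part of the data term. Consequently

$$\psi'(1^-)\ge2B(y)+p\alpha E_p(y)-O(\|y\|^3).$$

Since $p<2$, we have $p\alpha E_p(y)\ge2KE_2(y)$ for small $y$. Hence $\psi'(1^-)>0$ for all nonzero $y$ in some closed ball. In the corresponding ball about $(u,h)$, the function $f$ increases strictly along every ray from the center. There is no other fixed point in this ball, because (3) at $(u,h)+y$ would imply $\psi'(1^-)\le0$.

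*(d) Attraction.* Let $f_1>f(u,h)$ be the minimum of $f$ on the boundary of the ball. For $u^0$ near $u$, the point $(u^0,h)$ lies inside the ball and $f(u^0,h)<f_1$. Join $(u^0,h),(u^0,h^1),(u^1,h^1),\dots$ by segments. By separate convexity, $f<f_1$ along this path, so it never leaves the ball.

We finish with the usual two-block argument (see [7]). For every $a$ we have $f(u^k,h^k)\le f(a,h^k)$ and $f(u^{k+1},h^{k+1})\le f(u^k,a)$. The values $f(u^k,h^k)$ converge, so every accumulation point is a fixed point. By (c), it equals $(u,h)$. □

For $p>2$ the extremal example is simpler. For signals, a loss of the same order occurs from the usual initial guess.

**Theorem 4.2.** *Let $p>2$ and let $n$ be an odd prime.*

1. *For the $n\times n$ image $z=\delta+\frac12p\alpha s$, the pair $(\delta,\delta)$ is a fixed point. Some pair with the same convolution satisfies $J(\delta,\delta)\ge2^{-p}N^{p/2-1}J(u',h')$.*
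2. *For the signal $z=\delta$ of length $n$, with $\alpha\le1/(16n)$ and $u^0=z$, all iterates satisfy $f(u^k,h^k)\ge8^{-p/2}N^{p/2-1}\min f$.*

*Proof.* In part 1, equation (3) holds with $\sigma=\tau=\sigma_\delta$. Take $u'=h'=\chi/n$, where $Q=n^2$. By (6), $u'\star h'=\delta$ modulo constants. Moreover $r(u')\le8^{p/2}N^{1-p/2}$, while $\gamma\ge2^{p/2}$.

In part 2, each subproblem has a unique minimizer and $r$ is invariant under reflection. All iterates are therefore even and have real spectra. After each half-step, $f\le f(\delta,\delta)=4\alpha\le1/(4n)$, so $|\hat u\hat h-1|\le\frac12$ at every nonzero frequency. Starting from $\hat u^0=1$, induction shows that both spectra stay positive there. Now

$$u^k(0)-u^k(1)=\sum_{\xi\ne0}\frac{1-\cos(2\pi\xi/n)}n\,\hat u^k(\xi),$$

and the weights sum to one. The Cauchy–Schwarz inequality gives $(u^k(0)-u^k(1))(h^k(0)-h^k(1))\ge\frac12$. Counting the two differences adjacent to the origin, we get $f(u^k,h^k)\ge4\alpha\,2^{-p/2}$.

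On the other hand, for $Q=n$ the pair $(\chi/\sqrt n,\tilde\chi/\sqrt n)$ fits the data exactly. Hence $\min f\le2\alpha\,2^pn^{1-p/2}$. □

These results have some limitations:

1. For $p<2$, we do not show that the bad minimizer is reached from $u^0=z$.
2. For $p>2$, we do not claim that the bad fixed points are local minimizers.
3. Theorem 3.1 concerns inverse polynomial accuracy. It does not exclude approximation within a constant factor.
4. All the lower bounds are worst-case statements about the objective. They are consistent with good TV restorations on particular images.

## 5. Appendix: Proof of Theorem 3.1

We first work with signals of length $n$. The notation $O^*(t)$ denotes a quantity of absolute value at most $Cn^Ct$, where $C$ depends only on $p$. For a real zero-sum sequence $c$, define

$$\omega(c)=\min\Big\{\big(\|a\|_p\|b\|_p\big)^{1/2}:\ a\star b=c,\ \ \textstyle\sum a=\sum b=0\Big\}.$$

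The minimum is attained, since the two norms can be balanced by scaling. The first lemma relates $\omega$ to (1).

**Lemma 5.1.** *Let $c=D^2z_0$, where $z_0$ has zero sum and $\|c\|_1=O^*(1)$. If $\alpha_1=\alpha_2=\alpha\le1$ and $\|z-z_0\|_2\le\alpha$, then*

$$\min f=2\alpha\big(\omega(c)^p+O^*(\alpha^{1/4})\big).$$

*Proof.* We first show that any zero-sum $c,c'$ satisfy

$$|\omega(c)-\omega(c')|\le3n\|c-c'\|_1^{1/2}. \tag{7}$$

Let $\eta=\|c-c'\|_1>0$, and take an optimal pair for $c$ with $\|a\|_p=\|b\|_p=\omega(c)$. Modify it at each frequency as follows.

- If $|\hat a|\ge\sqrt\eta$, replace $\hat b$ by $\hat c'/\hat a$.
- Otherwise, if $|\hat b|\ge\sqrt\eta$, replace $\hat a$ by $\hat c'/\hat b$.
- Otherwise $|\hat c'|\le2\eta$. Replace the two coefficients by $|\hat c'|^{1/2}$ and $\hat c'/|\hat c'|^{1/2}$, or by zeros if $\hat c'=0$.

The result is a real zero-sum factorization of $c'$. Each Fourier coefficient, and hence each entry, has moved by at most $3\sqrt\eta$. By symmetry this proves (7). Taking $c'=0$ also gives $\omega(c)=O^*(1)$.

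The map $D$ is a bijection on zero-sum sequences, and $Du\star Dh=D^2(u\star h)$. Therefore

$$\min f=\min_y\big\{\|y-z\|_2^2+2\alpha\,\omega(D^2y)^p\big\}.$$

The choice $y=z_0$ gives the upper bound. It also shows that a minimizing $y$ satisfies $\|y-z_0\|_2=O^*(\sqrt\alpha)$. Now (7) gives the lower bound. □

The next lemma contains the reductions, from 3-SAT and from graph 3-colorability; see [6] for their NP-completeness.

**Lemma 5.2.** *Fix a rational $p\ge1$ with $p\ne2$. To each instance of a suitable NP-complete problem one can associate a polynomially bounded $n$, a zero-sum $c$ on $\mathbb Z_n$ with $\|c\|_1=O^*(1)$, and a threshold $\theta$, such that*

$$\omega(c)^p\le\theta\ \text{ for yes instances},\qquad\omega(c)^p\ge\theta+n^{-C}\ \text{ for no instances}.$$

*Here $C$ depends only on $p$, and $c$ and $\theta$ can be computed to any inverse polynomial accuracy in polynomial time.*

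*Proof.* We treat two cases.

**Case (i): $p=1$.** We construct $c$ so that factoring it without cancellation amounts to satisfying a formula. Take a 3-SAT instance with $\nu$ variables and three distinct variables in each clause. Put $q=2\nu+1$, and let $\mu_q$ denote the $q$th roots of unity. A vector $\Gamma\in\mu_{2q}^\nu$ encodes an assignment: variable $\xi$ is true if $\Gamma(\xi)\in\mu_q$, and false if $\Gamma(\xi)\in-\mu_q$.

*(a) Linear constraints.* Let $\ell_1,\dots,\ell_R$ be the following complex linear forms on $\mathbb C^\nu$.

- For each variable $\xi$ and each $\zeta$ with $\zeta^{2q}=-1$, take $\zeta\,\Gamma(\xi)/\cos(\pi/2q)$.
- For each clause on variables $\xi_1,\xi_2,\xi_3$ and all $\zeta_1,\zeta_2,\zeta_3\in\mu_q$, take
$$\frac{\sum_{l=1}^3\epsilon_l\zeta_l\Gamma(\xi_l)}{2+\cos(\pi/q)},$$
where $\epsilon_l=-1$ for a positive literal and $\epsilon_l=1$ for a negated one.

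For forms of the first kind, the inequalities $\operatorname{Re}\ell_j(\Gamma)\le1$ say that each coordinate lies in the convex hull of $\mu_{2q}$. Since $q$ is odd, the points of $-\mu_q$ have real part at most $\cos(\pi/q)$. Hence every $\Gamma\in\mu_{2q}^\nu$ encoding a satisfying assignment obeys all $R$ inequalities. If $\Gamma$ encodes any other assignment, then for some $j$,

$$\operatorname{Re}\ell_j(\Gamma)=\frac3{2+\cos(\pi/q)}\ge1+\frac2{3q^2}. \tag{8}$$

*(b) The sequence $c$.* Write $\ell_j(\Gamma)=\sum_\xi\ell_{j\xi}\Gamma(\xi)$. Define conjugate-symmetric functions $L_0,\dots,L_R$ on $\mathbb Z_q$ by $L_j(0)=1$ and, for $1\le\xi\le\nu$,

$$L_0(\xi)=1/q,\qquad L_j(\xi)=-\ell_{j\xi}/2\quad(j\ge1).$$

Let $c_{jk}$ be the real sequence on $\mathbb Z_q$ with Fourier transform $L_jL_k$. Its sum is one. Put $s_0=t_0=0$ and $w_0=1$. For $1\le j\le R$, put $s_j=10R+j$, $t_j=30R+j$ and $w_j=-1/R$.

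Let $m=100Rq+1$ and $n=mq$. Identify $\mathbb Z_n$ with $\mathbb Z_m\times\mathbb Z_q$, and call the first coordinate the channel. Define

$$c=\sum_{j,k=0}^Rw_jw_k\,\delta_{s_j+t_k}\otimes c_{jk}.$$

*(c) Satisfiable instances.* Let $\Gamma\in\{\pm1\}^\nu$ encode a satisfying assignment, and extend it evenly to $\mathbb Z_q$ with $\Gamma(0)=1$. Define $g_j$ by $\hat g_j=L_j\Gamma$. Then $g_j\star g_k=c_{jk}$ and $\sum g_j=1$. We have $qg_0\ge1-(q-1)/q>0$. For $j\ge1$,

$$q\,g_j(y)=1-\operatorname{Re}\ell_j\big((\Gamma(\xi)e^{2\pi i\xi y/q})_\xi\big)\ge0,$$

because the rotated vector encodes the same assignment. Thus $a=\sum w_j\delta_{s_j}\otimes g_j$ and $b=\sum w_j\delta_{t_j}\otimes g_j$ have zero sum, have $\ell^1$ norm $2$, and satisfy $a\star b=c$. Hence $\omega(c)\le2$.

*(d) Structure of a nearly cancellation-free factorization.* For an arbitrary instance write $\omega(c)^2=4\lambda$. Splitting an optimal pair into positive and negative parts gives

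$$c=\lambda\,(a^+-a^-)\star(b^+-b^-)$$

with probability vectors $a^\pm,b^\pm$. Let $x^\pm,y^\pm$ be the channels of independent samples from them, and put

$$P_1=x^++y^+,\quad P_2=x^-+y^-,\quad M_1=x^-+y^+,\quad M_2=x^++y^-.$$

Let $X=\{s_1,\dots,s_R\}$ and $Y=\{t_1,\dots,t_R\}$. Let $\psi$ be $1$ on the channels $\{0\}\cup(X+Y)$, $-1$ on $X\cup Y$, and $0$ elsewhere. The definition of $c$ gives $\langle\psi,c\rangle=4$, so

$$\mathbb E\big[\psi(P_1)+\psi(P_2)-\psi(M_1)-\psi(M_2)\big]=4/\lambda .$$

The random variable here is an integer at most $4$. Thus $\lambda=1+\eta$ with $\eta\ge0$, and the variable equals $4$ with probability at least $1-4\eta$. We now suppose that $\eta$ is below a sufficiently small inverse polynomial, and show that the formula is satisfiable.

When the variable equals $4$,

$$P_1+P_2\in\{0\}\cup(40R,42R]\cup(80R,84R],$$
$$M_1+M_2\in(20R,22R]\cup(40R,42R]\cup(60R,62R].$$

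These two sums are equal. So exactly one of $P_1,P_2$ is zero, and one of $M_1,M_2$ lies in $X$ while the other lies in $Y$.

Suppose that exactly one of two independent events occurs with probability at least $1-\beta$, where $\beta<1/3$. Then one of the events has probability at least $1-\beta$. Indeed, $\pi_1(1-\pi_2)+\pi_2(1-\pi_1)\ge1-\beta$ forces each $\pi_l$ into $[0,\beta]\cup[1-\beta,1]$, and they cannot both lie in the first interval.

Apply this to the events $P_l=0$ and to the events $M_l\in X$. After changing the signs of both factors and interchanging them if necessary, $P_1=0$, $M_1\in X$ and $M_2\in Y$ hold with probability $1-O(\eta)$. Since $x^+$ and $y^+$ are independent, $x^+$ has an atom of mass $1-O(\eta)$. Translate the factors in opposite directions to move this atom to $0$. Then, with probability $1-O(\eta)$,

$$x^+=y^+=0,\qquad x^-\in X,\qquad y^-\in Y.$$

Discard the remaining mass. This changes the factors by $O(\eta)$ in $\ell^1$, and leaves $\sum w_j\delta_{s_j}\otimes a_j$ and $\sum w_j\delta_{t_j}\otimes b_j$ with $a_j,b_j\ge0$. The sums of $a_0$ and $b_0$ lie in $[1-O(\eta),1]$. Comparing channels $s_j$ and $t_j$ of the convolution with those of $c$ gives

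$$\hat a_j\hat b_0=L_jL_0+O^*(\eta),\qquad\hat a_0\hat b_j=L_0L_j+O^*(\eta),\qquad0\le j\le R. \tag{9}$$

*(e) Rounding.* Since $|\hat a_0|,|\hat b_0|\le1$, the case $j=0$ of (9) shows that both are at least $1/(2q^2)$. Put $\Gamma=L_0/\hat b_0$ and $\Gamma'=L_0/\hat a_0$. Then $\Gamma\Gamma'=1+O^*(\eta)$, and for $j\ge1$,

$$0\le q\,a_j(0)=\sum_\xi\hat a_j(\xi)=1-\operatorname{Re}\ell_j(\Gamma)+O^*(\eta).$$

The same holds with $b_j$ and $\Gamma'$. After division by a number $1+O^*(\eta)$, both vectors therefore satisfy all the inequalities in (a). Their coordinates then have modulus at most one, and hence at least $1-O^*(\eta)$.

A convex combination $g=\sum\pi_\zeta\zeta$ of points of $\mu_{2q}$ satisfies $\sum\pi_\zeta|\zeta-g|^2=1-|g|^2$. So $\Gamma$ is within $O^*(\sqrt\eta)$ of some $\Gamma^\circ\in\mu_{2q}^\nu$, and $\operatorname{Re}\ell_j(\Gamma^\circ)\le1+O^*(\sqrt\eta)$ for all $j$. By (8), $\Gamma^\circ$ encodes a satisfying assignment. This proves Case (i), with $\theta=2$.

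**Case (ii): $p>1$, $p\ne2$.** We perturb a sequence of constant modulus. The quadratic term in the perturbation fixes the Fourier magnitudes, as in [5]. The cubic term leaves a hard problem for the phases.

*(a) A problem on the circle.* Given a graph with $K\ge1$ edges, add for each edge a new vertex joined to both its endpoints. Number all vertices $1,\dots,\nu$. The new edge set $\mathcal E$ is partitioned into $K$ triangles. Put

$$\Phi=\max_{\phi\in\mathbb R^\nu}\sum_{\{j,k\}\in\mathcal E}|e^{i\phi_j}-e^{i\phi_k}|.$$

A triangle inscribed in the unit circle, with a side subtending the angle $t\in[0,\pi]$, has perimeter at most $2\sin(t/2)+4\cos(t/4)$. This concave function has its maximum $3\sqrt3$ at $t=2\pi/3$, and its second derivative is at most $-1/5$ on $[0,2\pi/3]$. If the original graph is 3-colorable, cube roots of unity therefore give $\Phi=3\sqrt3K$.

Otherwise, fix any $\phi$ and color the vertices using a randomly rotated partition of the circle into three equal arcs. An edge of angular length $t$ is monochromatic with probability $(1-3t/2\pi)_+$. At least one original edge is always monochromatic, so some original edge has $t\le\frac{2\pi}3(1-\frac1K)$. Hence

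$$\Phi\le3\sqrt3K-\frac1{10}\Big(\frac{2\pi}{3K}\Big)^2\le3\sqrt3K-\frac1{3K^2}. \tag{10}$$

*(b) A cubic form.* Let $L=10\nu^3$, $n=40L$, and

$$\xi_j=L+j+(2\nu+1)j^2\in(L,1.4L].$$

These numbers form a Sidon set: $\xi_j+\xi_k$ determines $j+k$ and $j^2+k^2$, and hence $\{j,k\}$. Sidon sets are used similarly in [1] to exclude unintended sums. For each vertex $j$, and each edge $\{j,k\}\in\mathcal E$ with $j<k$, define

$$A(10L+\xi_j)=1+ij,\qquad A(10L-\xi_j)=1,\qquad A(\xi_j+\xi_k)=\frac{j+k-2i}{k-j},$$

where $i=\sqrt{-1}$. Set $A(-\xi)=\overline{A(\xi)}$, and $A=0$ elsewhere on $\mathbb Z_n$. Let $\mathcal T$ be the set of pairs of real sequences

$$v_0(x)=\sum_\xi A(\xi)e^{i\tau(\xi)}e^{2\pi i\xi x/n},\qquad w_0(x)=\sum_\xi A(\xi)e^{-i\tau(\xi)}e^{2\pi i\xi x/n},$$

where $\tau$ is real and odd. Write $\mathsf E$ for the average over $x$. We claim that

$$\max_{\mathcal T}\mathsf E(v_0^3+w_0^3)=24\Phi. \tag{11}$$

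The positive frequencies lie in $(2L,2.8L]\cup[8.6L,11.4L]$. Thus a triple of frequencies sums to zero modulo $n$ only if it does so in $\mathbb Z$. By these ranges and the Sidon property, the only relations $x+y=x'$ among positive frequencies are

$$(10L-\xi_k)+(\xi_j+\xi_k)=10L+\xi_j,\qquad(10L-\xi_j)+(\xi_j+\xi_k)=10L+\xi_k,$$

for $\{j,k\}\in\mathcal E$. The corresponding products $(1+ij)\overline{A(\xi_j+\xi_k)}$ and $(1+ik)\overline{A(\xi_j+\xi_k)}$ have real parts $1$ and $-1$.

Write $\tau_j^\pm=\tau(10L\pm\xi_j)$ and $\tau_{jk}=\tau(\xi_j+\xi_k)$. Counting the six orderings and two signs of each triple, for both sequences, gives

$$\mathsf E(v_0^3+w_0^3)=24\sum_{\{j,k\}\in\mathcal E,\ j<k}\big[\cos(\tau_j^+-\tau_k^--\tau_{jk})-\cos(\tau_k^+-\tau_j^--\tau_{jk})\big].$$

The maximum of a summand over its own variable $\tau_{jk}$ is $|e^{i\phi_j}-e^{i\phi_k}|$, where $\phi_j=\tau_j^++\tau_j^-$. This proves (11). Since $\mathcal T=-\mathcal T$, the minimum over $\mathcal T$ is $-24\Phi$.

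*(c) The sequence $c$.* For a small $\varepsilon>0$, let

$$c(x)=n(-1)^x\Big(1+\varepsilon^2\sum_\xi A(\xi)^2e^{2\pi i\xi x/n}\Big).$$

It has zero sum because $A(n/2)=0$. After rescaling, any factorization of $c$ has the form $a=(-1)^x(1+v)$, $b=(-1)^x(1+w)$. Here $v$ and $w$ have mean zero, and $V=\hat v/n$, $W=\hat w/n$ satisfy $VW=\varepsilon^2A^2$. Thus $\Omega:=\omega(c)^{2p}/n^2$ is the minimum of

$$\mathsf E|1+v|^p\cdot\mathsf E|1+w|^p$$

over such pairs with $V(n/2)=W(n/2)=0$. Put $\kappa_2=p(p-1)/2>0$ and $\kappa_3=p(p-1)(p-2)/6\ne0$. If the entries of $v$ and $w$ are $O^*(\varepsilon)$ and $\varepsilon$ is a small enough inverse polynomial, then this product equals

$$1+\kappa_2\mathsf E(v^2+w^2)+\kappa_3\mathsf E(v^3+w^3)+O^*(\varepsilon^4). \tag{12}$$

We claim that

$$\Omega=1+2\kappa_2\varepsilon^2\sum_\xi|A(\xi)|^2-24|\kappa_3|\varepsilon^3\Phi+O^*(\varepsilon^4). \tag{13}$$

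All pairs in $\varepsilon\mathcal T$ are feasible, so (b) and (12) give the upper bound.

For the lower bound, take an optimal pair. Both averages in the product are at least one by Jensen's inequality, so each is $1+O^*(\varepsilon^2)$. The inequality $|1+t|^p-1-pt\ge c_p\min(t^2,|t|)$, with $c_p>0$, now shows that all entries of $v$ and $w$ are $O^*(\varepsilon)$. Hence (12) applies.

Let $\Delta^2=\sum_\xi(|V(\xi)|-|W(\xi)|)^2$. Then

$$\mathsf E(v^2+w^2)=2\varepsilon^2\sum_\xi|A(\xi)|^2+\Delta^2 .$$

At each frequency, keep the phases of $V$ and $W$ and replace both moduli by their geometric mean $\varepsilon|A|$. This produces a pair in $\varepsilon\mathcal T$ and moves each coefficient by at most $\Delta$. The cubic term in (12) therefore changes by $O^*(\varepsilon^2)\Delta$. Since $\kappa_2\Delta^2-O^*(\varepsilon^2)\Delta\ge-O^*(\varepsilon^4)$, the lower bound in (13) follows.

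Choose $\varepsilon=n^{-C'}$ with $C'$ a large constant. By (10) and (13), there is an inverse polynomial gap between the values of $\omega(c)^p=n\sqrt\Omega$ in the colorable and non-colorable cases. A threshold inside the gap is computed from (13) with $\Phi$ replaced by $3\sqrt3K-1/(6K^2)$. This proves Case (ii). □

*Proof of Theorem 3.1.* Take $c$ from Lemma 5.2 and solve $D^2z_0=c$. Choose an inverse polynomial $\alpha$ so small that the error term in Lemma 5.1 is below a quarter of the gap in Lemma 5.2. Round $z_0$ to a rational $z$ with $\|z-z_0\|_2\le\alpha$. All numbers have $O(\log n)$ bits, and the values of $\min f$ for yes and no instances are separated by an inverse polynomial. This proves the theorem for signals.

For square images, extend $z$ to be constant in the second coordinate. Averaging $u$ and $h$ over that coordinate averages their convolution as well, so it increases neither the data term nor $J$. For $u=n^{-1/2}u_1(x_1)$ and $h=n^{-1/2}h_1(x_1)$, the objective is $n$ times the signal objective with parameter $\alpha n^{-p/2}$. The preceding argument applies with this parameter. □
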